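\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\ext}[1]{\overline{#1}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\alg}{alg}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\NF}{NF}

\title{Solvable Reflections: A Short Proof by Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Cyphert and Kincaid: every transition ideal over $\Q$ has a computable best solvable abstraction, or \emph{solvable reflection}, with respect to linear simulations. The original proof nests a greatest fixed point inside an ascending iteration. Ours repeats one step: solve a linear system for a \emph{chain} of terms, and keep the terms that precede the first linear dependence. The same argument covers polynomial simulations of any fixed degree. We also shorten the proof that the Kleene closure of a solvable or ultimately solvable ideal is computable; here, as in the original, we call the algorithm of Kauers and Zimmermann for rational sequences. Together these results recover Cyphert and Kincaid's sound and monotone loop summarization modulo the theory LIRR. For the variant notion of an \emph{ultimately} solvable reflection we obtain existence, and computability given an oracle for invariant domains.
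\end{abstract}

\section{Introduction}\label{sec:intro}

Complete methods for generating polynomial invariants have long been available for loops of a special shape, notably loops whose body is a solvable polynomial map \cite{RCK04,Kovacs08}. Most loops do not have this shape. One can still extract a solvable model from the loop body and analyze the model instead \cite{KCBR18}, but the outcome then depends on which model was extracted.

Cyphert and Kincaid \cite{CK24} removed this dependence. They describe a loop body by its \emph{transition ideal}, the polynomial equations relating a state to its successor. Their main theorem \cite[Theorem~4.1]{CK24} says that every transition ideal has a \emph{solvable reflection}, a solvable model through which all other solvable models factor, and its proof gives an algorithm. Computing all polynomial invariants of the reflection yields a loop summary that is monotone: a stronger loop body never gets a weaker summary.

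Their construction has several layers. It builds an ascending sequence of strata, each the greatest fixed point of an operator $\mathsf{Det}$ on subspaces. It then chooses a basis adapted to the strata and assembles a solvable map in that basis. Each evaluation of $\mathsf{Det}$ takes an elimination followed by a second Gr\"obner basis computation, and is justified by examining the shape of the basis elements. How much of this does the theorem need?

We show that one finite object suffices. Let $B$ be the list of terms found so far. A \emph{chain} is a sequence of terms $w_0,\dots,w_m$ in which the next value of each term is the current value of the following one, up to a polynomial in $B$. Here $m$ is the dimension of the space of allowed terms. The proof consists of two observations.
\begin{itemize}
\item A chain must run into a linear dependence, and the terms before the first dependence form a new block of a solvable map.
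\item If some solvable model uses a term outside the span of $B$, then iterating the linear part of the first block that does so produces a chain starting outside that span.
\end{itemize}
So we append chains for as long as we can. There is no operator on subspaces and no inner iteration. The list $B$ is already the required basis, and the chains are already the required recurrences. Chains are the solutions of a linear system, read off from normal forms modulo one Gr\"obner basis.

The paper contains the following.
\begin{enumerate}
\item A proof that solvable reflections exist and are computable (Theorem~\ref{thm:main}), for linear and bounded-degree simulations at once. Existence uses only linear algebra. Computability also uses textbook properties of Gr\"obner bases.
\item A short proof that the Kleene closure of a solvable or ultimately solvable ideal is computable (Theorem~\ref{thm:closure}). Like the original, it reduces to the algorithm of Kauers and Zimmermann \cite{KZ08}. The long leading-monomial argument in the original reduction becomes a comparison of coefficients.
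\item For completeness, the consequences drawn in \cite{CK24}, by essentially the arguments given there: soundness and monotonicity of the summary, and the existence of ultimately solvable reflections. The last construction calls for invariant domains of arbitrary transition ideals, and we claim its computability only relative to those.
\end{enumerate}
No result of \cite{CK24} is assumed.

Section~\ref{sec:overview} runs the construction on an example, and Section~\ref{sec:background} fixes definitions. Section~\ref{sec:reflection} proves the main theorem. Sections~\ref{sec:closure} and~\ref{sec:summary} treat Kleene closure and loop summarization, and Section~\ref{sec:related} discusses earlier work.

\section{Overview}\label{sec:overview}

Consider a loop whose body performs the simultaneous update
\[
x' = y - s^2,\qquad y' = x+s+1,\qquad z' = z+(x+s)y,\qquad s' = s^2 .
\]
It is not solvable, because $s$ depends non-linearly on itself. We look for linear terms that do evolve in a solvable way.

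At first $B$ is empty, so the only polynomials in $B$ are the constants. Since $(x+s)'=y$ and $y'=(x+s)+1$, the sequence
\[
x+s,\quad y,\quad x+s,\quad y,\quad x+s
\]
is a chain. Its third term depends linearly on the first two, so we keep those two and set $B=(x+s,\,y)$. Now $z'-z$ is a polynomial in $B$, which makes $z,z,z,z,z$ a chain, and we append $z$.

No chain starts outside the span of $B=(x+s,\,y,\,z)$. Indeed, in the coordinates $x+s,y,z,s$, the next value of a linear term outside this span contains $s^2$, which neither a linear term nor a polynomial in $B$ can supply. The construction stops. Naming the three terms $a,b,c$, we obtain the solvable reflection
\[
a'=b,\qquad b'=a+1,\qquad c'=c+ab .
\]
Any relation that holds after every number of steps of this system, such as $(2a'-2b'+1)^2=(2a-2b+1)^2$, gives an invariant of the original loop by substitution.

\section{Background}\label{sec:background}

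\subsection{Polynomials and Gr\"obner Bases}

Sets of variables are finite, algebras are commutative $\Q$-algebras (possibly zero), and homomorphisms are algebra homomorphisms. We write $\spn(B)$, $\alg(B)$ and $\gen{B}$ for the subspace, subalgebra and ideal generated by $B$; in particular $\alg(\emptyset)=\Q$. A homomorphism $\Q[Y]\to\Q[X]$ is \textbf{linear} if it maps $Y$ into $\spn(X)$.

Ideals are given by generators. Using Gr\"obner bases one can decide membership and compute intersections, elimination ideals, and preimages under homomorphisms \cite{CLO15}. Division by a Gr\"obner basis of an ideal $K$ gives a computable \textbf{normal form} map $\NF$. It is $\Q$-linear, has kernel $K$, and satisfies $q-\NF(q)\in K$. For a lexicographic order in which the variables $Y$ are the smallest, $\NF$ maps $\Q[Y]$ into itself.

\subsection{Solvable Maps and C-finite Sequences}

An endomorphism $f$ of $\Q[X]$ is \textbf{solvable} if $X$ can be partitioned into \textbf{blocks} $X_1,\dots,X_k$ so that
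\[
f(x)\in\spn(X_i)+\Q[X_{<i}]\quad\text{for all } x\in X_i,
\qquad\text{where } X_{<i}=X_1\cup\dots\cup X_{i-1}.
\]
The following result is used only to compute Kleene closures.

\begin{theorem}[Kauers and Zimmermann \cite{KZ08}]\label{thm:KZ}
Let $c_0,\dots,c_{r-1}$ be rational sequences, each given by initial values and a homogeneous linear recurrence with constant rational coefficients whose characteristic polynomial does not vanish at $0$. One can compute the ideal of all $g\in\Q[z_0,\dots,z_{r-1}]$ such that $g(c_0(n),\dots,c_{r-1}(n))=0$ for every $n\in\N$.
\end{theorem}

\subsection{Transition Ideals}

Let $X'$ be a primed copy of $X$, and for $q\in\Q[X]$ let $q'$ be $q$ with its variables primed. A \textbf{transition ideal} over $X$ is an ideal $T\subseteq\Q[X,X']$. It is \textbf{solvable} if there is a solvable endomorphism $f$, called a \textbf{witness}, with $x'-f(x)\in T$ for all $x\in X$.

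A homomorphism $s:\Q[Y]\to\Q[X]$ extends to $\ext s:\Q[Y,Y']\to\Q[X,X']$ by $y'\mapsto s(y)'$. It is a \textbf{simulation} from $T$ to a transition ideal $U$ over $Y$ if $\ext s[U]\subseteq T$. These definitions are all that Section~\ref{sec:computing} requires.

\subsection{Runs and Iteration}

A \textbf{run} of $T$ of length $n$ is a sequence of states $a_0,\dots,a_n\in A^X$, for some algebra $A$, such that $T$ vanishes at each pair $(a_i,a_{i+1})$. Let $T^n$ be the ideal of polynomials that vanish at $(a_0,a_n)$ for all such runs. Thus $T^0=\gen{x'-x:x\in X}$. For $n\ge1$, one computes $T^n$ by imposing $T$ on each consecutive pair among $n+1$ copies of $X$ and eliminating the intermediate copies. This works because the residues of the copies form a run of which every run of length $n$ is a homomorphic image.\footnote{In \cite{CK24}, $T^n$ is written as an unbracketed product of binary compositions, each eliminating one copy. For solvable $T$, elimination amounts to substitution, so every bracketing gives the ideal defined here. Binary composition is not associative in general (compose $\gen{x'}$, $\gen{xx'-1}$ and $\gen{0}$), and we read the product as eliminating all intermediate copies together.}

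The \textbf{Kleene closure} of $T$ is $T^*=\bigcap_{n\ge0}T^n$. The ideal $\dom(T^n)=T^n\cap\Q[X]$ consists of the polynomials that vanish at the start of every run of length $n$. These ideals increase with $n$, and their union $\dom^*(T)$ is the \textbf{invariant domain}. We call $T$ \textbf{ultimately solvable} if $T^\dagger=T+\gen{\dom^*(T)}$ is solvable. Solvable ideals are ultimately solvable, since $T\subseteq T^\dagger$.

A simulation $s$ from $T$ to $U$ carries runs of $T$ to runs of $U$, by $a\mapsto(s(y)(a))_{y\in Y}$. Hence $\ext s[U^n]\subseteq T^n$ for all $n$, and so
\begin{equation}\label{eq:sim}
\ext s[U^*]\subseteq T^*\qquad\text{and}\qquad \ext s[U^\dagger]\subseteq T^\dagger .
\end{equation}

\section{Solvable Reflections}\label{sec:reflection}

Fix a transition ideal $T$ over $X$ and a subspace $L\subseteq\Q[X]$ of finite dimension $m$, the space of allowed terms. An \textbf{$L$-abstraction} of $T$ is a pair $(v,V)$, where $v$ is a simulation from $T$ to $V$ that maps every variable into $L$. We call it solvable if $V$ is. A \textbf{solvable $L$-reflection} is a solvable $L$-abstraction $(u,U)$ with the following property: for every solvable $L$-abstraction $(v,V)$ there is a unique linear simulation $\hat v$ from $U$ to $V$ with $v=u\circ\hat v$. The solvable reflection of \cite{CK24} is the case $L=\spn(X)$.

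\subsection{Computing Solvable Reflections}\label{sec:computing}

A linearly independent list $B=(b_1,\dots,b_n)$ in $L$ defines an $L$-abstraction $(u_B,T_B)$ over fresh variables $Y=\{y_1,\dots,y_n\}$, by
\[
u_B(y_i)=b_i,\qquad T_B=\ext{u_B}^{\,-1}[T].
\]

\begin{lemma}\label{lem:factor}
If a simulation $v$ from $T$ to $V$ maps every variable into $\spn(B)$, then there is a unique linear simulation $\hat v$ from $T_B$ to $V$ with $v=u_B\circ\hat v$.
\end{lemma}
\begin{proof}
Since $u_B$ maps $\spn(Y)$ bijectively onto $\spn(B)$, exactly one linear $\hat v$ satisfies $v=u_B\circ\hat v$. It is a simulation because $\ext{u_B}[\ext{\hat v}[V]]=\ext v[V]\subseteq T$.
\end{proof}

A \textbf{chain} over $B$ is a sequence $w_0,\dots,w_m\in L$ such that
\begin{equation}\label{eq:chain}
w_j'-w_{j+1}\in\alg(B)+T\qquad(0\le j<m),
\end{equation}
where the right-hand side is a sum of subspaces of $\Q[X,X']$.

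\begin{theorem}\label{thm:main}
For every transition ideal $T$ over $X$ and every finite-dimensional subspace $L\subseteq\Q[X]$, there is a solvable $L$-reflection of $T$. It can be computed, together with a witness, from generators of $T$ and a basis of $L$.
\end{theorem}
\begin{proof}
Start with the empty list $B$, and repeat the following step while some chain over $B$ has $w_0\notin\spn(B)$:
\begin{quote}
Take the least $k$ with $w_k\in\spn(B,w_0,\dots,w_{k-1})$, and append $w_0,\dots,w_{k-1}$ to $B$.
\end{quote}
Such a $k$ exists because $m+1$ elements of $L$ are dependent, and $k\ge1$. The list grows and stays independent, so we stop after at most $m$ steps. We claim that $(u_B,T_B)$ is then a solvable $L$-reflection.

\emph{Solvability.} For empty $B$ there are no variables, so $T_B$ is solvable. In a step, let $z_0,\dots,z_{k-1}$ be the new variables, standing for $w_0,\dots,w_{k-1}$. Let $z_k$ denote the linear combination of old and new variables that stands for $w_k$. By \eqref{eq:chain} there are polynomials $h_j$ in the old variables with $w_j'-w_{j+1}-u_B(h_j)\in T$. The new ideal therefore contains the old one and
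\[
z_j'-z_{j+1}-h_j\qquad(0\le j<k).
\]
So the old witness extends by the last block $z_j\mapsto z_{j+1}+h_j$.

\emph{Universality.} Let $B$ be the final list, and let $(v,V)$ be a solvable $L$-abstraction whose witness has blocks $Z_1,Z_2,\dots$. By Lemma~\ref{lem:factor} it suffices to show that $v[Z_i]\subseteq\spn(B)$ for each $i$. Assume this for the earlier blocks. Let $g:\spn(Z_i)\to\spn(Z_i)$ be the linear part of the witness on $Z_i$, so that $\ell'-g(\ell)\in\Q[Z_{<i}]+V$ for all $\ell\in\spn(Z_i)$. Applying $\ext v$ gives
\[
v(\ell)'-v(g(\ell))\in\alg(B)+T .
\]
Hence $v(z),v(g(z)),\dots,v(g^m(z))$ is a chain over $B$ for every $z\in Z_i$. Since we have stopped, $v(z)\in\spn(B)$.

\emph{Computability.} Lemma~\ref{lem:chains} below computes a basis of the space of chains. If any chain has $w_0\notin\spn(B)$, then one in the basis does. The lemma also supplies the $h_j$, and $T_B$ is a preimage.
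\end{proof}

The remaining lemma is the classical test for subalgebra membership \cite{SS88}, combined with the linearity of normal forms.

\begin{lemma}\label{lem:chains}
The chains over $B$ form a subspace of $L^{m+1}$ with a computable basis. For each chain one can compute $h_j\in\Q[Y]$ with $w_j'-w_{j+1}-u_B(h_j)\in T$.
\end{lemma}
\begin{proof}
Let $K\subseteq\Q[X,X',Y]$ be generated by $T$ and the $y_i-b_i$. Take normal forms modulo $K$ in a lexicographic order with $Y$ smallest. Substituting $b_i$ for $y_i$ maps $K$ into $T$, and changes any polynomial by an element of $K$. So for $q\in\Q[X,X']$ and $h\in\Q[Y]$,
\[
q-u_B(h)\in T\iff q-h\in K\iff \NF(q)=\NF(h).
\]
As $\NF(h)\in\Q[Y]$, it follows that $q\in\alg(B)+T$ exactly when $\NF(q)\in\Q[Y]$, and then $h=\NF(q)$ serves. Thus \eqref{eq:chain} says that in each $\NF(w_j'-w_{j+1})$, the monomials involving $X$ or $X'$ have coefficient zero. This is a finite homogeneous linear system in the coordinates of $w_0,\dots,w_m$.
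\end{proof}

This completes the proof of the main theorem. In all, the construction solves at most $m+1$ linear systems and computes at most $m+2$ Gr\"obner bases, one for each system and one for $T_B$.

\subsection{Ultimately Solvable Reflections}\label{sec:ultimately}

Replacing ``solvable'' by ``ultimately solvable'' throughout the definition gives \textbf{ultimately solvable $L$-reflections}. They are obtained from Theorem~\ref{thm:main} by the iteration of \cite[Section~4.2]{CK24}.

\begin{corollary}\label{cor:ultimately}
For $T$ and $L$ as above, $T$ has an ultimately solvable $L$-reflection. It can be computed given an oracle for invariant domains.
\end{corollary}
\begin{proof}
Call an independent list $B$ in $L$ \emph{large} if every ultimately solvable $L$-abstraction $(v,V)$ maps its variables into $\spn(B)$. A basis of $L$ is large. Given a large $B$, apply Theorem~\ref{thm:main} to $(T_B)^\dagger$ and $\spn(Y)$ to get a list $C$, and let $E$ be the independent list $u_B[C]$.

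The list $E$ is large. Indeed, for $(v,V)$ as above, Lemma~\ref{lem:factor} and \eqref{eq:sim} make $\hat v$ a linear simulation from $(T_B)^\dagger$ to the solvable ideal $V^\dagger$. So $\hat v$ maps variables into $\spn(C)$, and $v$ maps them into $\spn(E)$.

If $E$ is shorter than $B$, repeat with $E$. Otherwise $u_C$ is an isomorphism that identifies $T_E$ with $T_B$. Hence $(T_E)^\dagger=((T_B)^\dagger)_C$, which is solvable. By Lemma~\ref{lem:factor}, $(u_E,T_E)$ is the required reflection.
\end{proof}

\begin{remark}
The construction in \cite{CK24} uses the same invariant domains, and obtains them from the stabilization of the ideals $\dom(T^n)$. For a general $T$ this needs a stopping test, and the first repetition is not one. For $T=\gen{x'-y,\ y',\ xz'-1}$, every rational state with $xy\ne0$ starts a run of length two, while no run of length three exists in a nonzero algebra. So $\dom(T)=\dom(T^2)=\gen0$ but $\dom(T^3)=\gen1$. We do not supply a general test, which is why the corollary mentions an oracle. Theorems~\ref{thm:main} and~\ref{thm:closure} need none.
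\end{remark}

\subsection{Polynomial Simulations}

Reflections with respect to simulations of degree at most $d$ \cite[Section~4.3]{CK24} need no further argument. In Theorem~\ref{thm:main} or Corollary~\ref{cor:ultimately}, take $L$ to be the space of polynomials of degree at most $d$, or its subspace of polynomials without constant term.

\section{Kleene Closure of Solvable Transition Ideals}\label{sec:closure}

We compute $T^*$ by first treating a single solvable map, and then showing that all long runs of $T$ follow such a map.

\subsection{The Relations of a Solvable Map}

The next lemma solves Problem~5.1 of \cite{CK24}. If $I$ is the ideal of polynomials that vanish at a state in some algebra, then the ideal computed consists of the polynomials that vanish on the whole orbit of that state.

\begin{lemma}\label{lem:orbit}
Given a solvable endomorphism $f$ of $\Q[X]$ and an ideal $I\subseteq\Q[X]$, one can compute $\bigcap_{n\ge0}(f^n)^{-1}[I]$.
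\end{lemma}
\begin{proof}
Let $X_1,\dots,X_k$ be the blocks, let $e\ge1$ bound the degrees of the $f(x)$, and give the variables of $X_i$ weight $e^i$. Then $f$ does not increase weighted degree. So it acts linearly on the finite-dimensional space of polynomials of weighted degree at most $e^k$, which contains $X$ and $1$. Write its characteristic polynomial there as $t^d\nu(t)$ with $\nu(0)\neq0$. The degree $r$ of $\nu$ is positive because $f(1)=1$.

Define $c(n)=(c_0(n),\dots,c_{r-1}(n))\in\Q^r$ by $t^n\equiv\sum_{j<r}c_j(n)t^j\pmod{\nu}$. Each $c_j$ satisfies the recurrence with characteristic polynomial $\nu$. Theorem~\ref{thm:KZ} therefore computes the ideal $J\subseteq\Q[Z]$ of their relations, where $Z=\{z_0,\dots,z_{r-1}\}$. Define $\varphi:\Q[X]\to\Q[X,Z]$ by $\varphi(x)=\sum_{j<r}z_jf^{d+j}(x)$. Then
\begin{equation}\label{eq:phi}
f^{d+n}(q)=\varphi(q)(X,c(n))\qquad(q\in\Q[X],\ n\in\N),
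\end{equation}
because both sides are homomorphisms in $q$, and they agree on $X$ by Cayley--Hamilton.

For every $g\in\Q[X,Z]$ we have
\begin{equation}\label{eq:tensor}
g(X,c(n))\in I\ \text{ for all } n\iff g\in\gen{I\cup J}.
\end{equation}
The implication from right to left is clear. For the converse, write $g\equiv\sum_i b_i(X)g_i(Z)$ modulo $\gen I$, with the $b_i$ linearly independent modulo $I$. If $\sum_i g_i(c(n))\,b_i\in I$ for all $n$, then every rational coefficient $g_i(c(n))$ is zero, so every $g_i$ lies in $J$.

By \eqref{eq:phi} and \eqref{eq:tensor}, the desired ideal is $\varphi^{-1}[\gen{I\cup J}]\cap\bigcap_{n<d}(f^n)^{-1}[I]$.
\end{proof}

\subsection{Closing Transition Ideals}

For an endomorphism $p$ of $\Q[X]$, write $p(X)$ for the tuple $(p(x))_{x\in X}$, and $p(a)$ for the value of this tuple at a state $a$.

\begin{lemma}\label{lem:tail}
Let $T$ be a transition ideal, $p$ an endomorphism, $N\ge1$, and $D=\dom(T^N)$. Suppose that
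\begin{equation}\label{eq:cert}
\dom(T^{N+1})=D\qquad\text{and}\qquad x'-p(x)\in T+\gen D\ \text{ for all }x\in X .
\end{equation}
Then $T^n=\{q\in\Q[X,X']: q(X,p^n(X))\in D\}$ for all $n\ge N$.
\end{lemma}
\begin{proof}
By the second condition, the only possible successor of a zero $a$ of $D$ is $p(a)$. In a run $a_0,\dots,a_{N+1}$, both $a_0$ and $a_1$ start runs of length $N$. So both are zeros of $D$, and $a_1=p(a_0)$. Hence the polynomials $h(p(X))$ for $h\in D$, and $q(X,p(X))$ for $q\in T$, vanish at $a_0$. By the first condition they lie in $D$.

It follows that for every zero $a$ of $D$, the state $p(a)$ is a successor of $a$ and is again a zero of $D$. So for $n\ge N$, the runs of length $n$ are exactly the sequences $a,p(a),\dots,p^n(a)$ with $a$ a zero of $D$. Finally, a polynomial that vanishes at all zeros of $D$ in all algebras lies in $D$, as one sees from the residue of $X$ in $\Q[X]/D$.
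\end{proof}

\begin{theorem}\label{thm:closure}
Given generators of a solvable or ultimately solvable transition ideal $T$, one can compute $T^*$.
\end{theorem}
\begin{proof}
By Hilbert's basis theorem, $\dom(T^N)=\dom^*(T)$ for some $N\ge1$. This $N$ and any witness $p$ for $T^\dagger$ satisfy \eqref{eq:cert}. Since \eqref{eq:cert} is decidable, enumeration finds a pair $(N,p)$ that satisfies it with $p$ solvable. (If a witness is known, as in Theorem~\ref{thm:main}, only $N$ has to be found.)

Let $f$ be the solvable endomorphism of $\Q[X,X']$ with $f(x)=x$ and $f(x')=p(x)'$. By Lemma~\ref{lem:tail},
\[
f^n(q)\in T^N\iff q(X,p^{N+n}(X))\in D\iff q\in T^{N+n}.
\]
Therefore $T^*=\bigcap_{n<N}T^n\cap\bigcap_{n\ge0}(f^n)^{-1}[T^N]$, and Lemma~\ref{lem:orbit} applies.
\end{proof}

\section{Loop Summarization modulo LIRR}\label{sec:summary}

We now assemble the summarization operator of \cite[Section~6]{CK24}. A \textbf{transition formula} is an existential formula with free variables in $X\cup X'$, in the language of rational constants, addition, multiplication, order and integrality. Entailment $\models$ is taken modulo the theory LIRR of linear integer/real rings \cite{KKZ23}. We use two facts from that work: the models of LIRR are $\Q$-algebras, and the ideal $\bI(F)=\{q:F\models q=0\}$ is computable from $F$. For an ideal $I$, let $\bF(I)$ be the formula stating that the generators of $I$ vanish. Let $F^n$ be the $n$-fold relational composition of $F$, with $F^0$ the identity relation.

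Fix a finite-dimensional subspace $L\subseteq\Q[X]$, and define
\[
F^\circledast=\bF\bigl(\gen{\ext u[U^*]}\bigr),\qquad\text{where $(u,U)$ is a solvable $L$-reflection of $\bI(F)$.}
\]
This formula is computable by Theorems~\ref{thm:main} and~\ref{thm:closure}.

\begin{theorem}[Soundness]
$F^n\models F^\circledast$ for every transition formula $F$ and every $n\in\N$.
\end{theorem}
\begin{proof}
The two states in a model of $F^n$ are the ends of a run of $\bI(F)$. So $\bI(F)^*$ vanishes there, and it contains $\ext u[U^*]$ by \eqref{eq:sim}.
\end{proof}

\begin{theorem}[Monotonicity]
If $F$ and $G$ are transition formulas and $F\models G$, then $F^\circledast\models G^\circledast$.
\end{theorem}
\begin{proof}
Let $(u,U)$ and $(v,V)$ be the reflections of $\bI(F)$ and $\bI(G)$. Since $\bI(G)\subseteq\bI(F)$, the pair $(v,V)$ is a solvable $L$-abstraction of $\bI(F)$. So $v=u\circ\hat v$ for a simulation $\hat v$ from $U$ to $V$, and \eqref{eq:sim} gives $\ext v[V^*]=\ext u[\ext{\hat v}[V^*]]\subseteq\ext u[U^*]$.
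\end{proof}

If $X\subseteq L$ and $\bI(F)$ is itself solvable, the last calculation applies with $(v,V)=(\mathrm{id},\bI(F))$. It gives $\gen{\ext u[U^*]}=\bI(F)^*$, so passing to the reflection loses nothing. Both proofs also apply to the operator defined from ultimately solvable reflections, whose computation is subject to the oracle of Corollary~\ref{cor:ultimately}.

\section{Related Work}\label{sec:related}

\paragraph{Best abstractions of loops.}
Transition ideals, solvable reflections and the results reproved here are due to Cyphert and Kincaid \cite{CK24}, and theirs is the only earlier proof of the reflection theorem that we know. From it we keep the plan of growing a space of terms and pulling $T$ back to it, and the induction over the blocks of a competing abstraction. Their work extends the deterministic affine reflections of Zhu and Kincaid \cite{ZK21}, which are also built from a greatest fixed point. Lemma~\ref{lem:factor} is the analogue for ideals of \cite[Lemma~2]{ZK21}, and it appears within the proof in \cite{CK24}. Solvable models of unsolvable loops are also extracted in \cite{KCBR18,ABKKMS22}.

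\paragraph{Chains.}
Cutting a sequence of iterates at its first linear dependence is the familiar Krylov construction of a companion block. Chains for linear relations, as opposed to linear maps, are classical in the study of matrix pencils; compare Wong \cite{Wong74}. A chain in our sense can be read as $m$ rounds of the inner iteration of \cite{CK24} with the intermediate terms retained. Our contribution is to notice that, taken modulo $\alg(B)+T$, these terms provide the basis, the witness and the stopping test together.

\paragraph{Complete polynomial invariant generation.}
Solvable maps were introduced by Rodr\'iguez-Carbonell and Kapur \cite{RCK04}. De Oliveira, Bensalem and Prevosto \cite{OBP16} showed that they become linear after finitely many monomials are adjoined, and the weights in Lemma~\ref{lem:orbit} are a quick way to see this. The reduction to \cite{KZ08}, the equivalence \eqref{eq:tensor}, and the splitting of $T^*$ into a finite part and a tail all come from \cite{CK24}. Our proof of \eqref{eq:tensor} is the standard argument that tensoring over a field preserves injectivity.

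\paragraph{Monotone algebraic program analysis.}
Deriving monotonicity from a best abstraction, as in Section~\ref{sec:summary}, follows \cite{ZK21,CK24}. Kincaid and Zhu \cite{KZ26} develop this pattern into a general categorical recipe for robust analyses. Theorem~\ref{thm:main} concerns the ingredient that is specific to solvable ideals, namely the construction of the best abstraction.

\end{document}
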